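\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dX}{\mathbb{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{\mathrm{H}(#1\,|\,#2)}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A short proof that hyper-contractivity\\ implies entropy contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a transition kernel preserving a probability measure $\pi$ on an
arbitrary measurable space, and let $1\le p\le q<\infty$. Salez showed that
$\|T\|_{p\to q}\le 1$ forces $\KL{\mu T}{\pi}\le\frac pq\,\KL{\mu}{\pi}$ for
every probability measure $\mu$. We prove this theorem, in the same generality,
in two displayed lines: H\"older's inequality shows that an explicit random
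variable $Z$ has mean at most one, and averaging $\log Z\le Z-1$ gives the
conclusion. The argument streamlines a test-function method of Carlen, Lieb and
Loss. It involves no adjoint, interpolation or limit, and the kernel only ever
acts on non-negative functions.
\end{abstract}

\section{Introduction}

\paragraph{Transition kernels.}
Fix a probability space $(\dX,\cA,\pi)$, and write $\cP(\dX)$ for the set of
probability measures on $(\dX,\cA)$. A transition kernel $T$ assigns to each
point $x$ a law $T(x,\cdot)\in\cP(\dX)$, in such a way that $T(\cdot,A)$ is
measurable whenever $A\in\cA$. For $\mu\in\cP(\dX)$ and measurable $h\ge0$, set
\[
(\mu T)(A):=\int T(x,A)\,\mu(\dd x),
\qquad
Th(x):=\int h(y)\,T(x,\dd y).
\]
We call $T$ \emph{measure-preserving} if $\pi T=\pi$. By a \emph{step from
$\mu$}, we mean a random pair $(X,Y)$ with law $\mu(\dd x)T(x,\dd y)$ on
$\cA\otimes\cA$. This law, denoted by $\mu\otimes T$, exists on any measurable
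space, and its marginals are $\mu$ and $\mu T$.

\paragraph{Hyper-contractivity.}
Write $\|\cdot\|_p$ for the norm of $L^p(\pi)$. Our hypothesis is the estimate
\begin{equation}\label{HC}
\|Th\|_q\le\|h\|_p\qquad\text{for all non-negative }h\in L^p(\pi).
\end{equation}
A measure-preserving kernel always satisfies it with $q=p\ge 1$, and is called
\emph{hyper-contractive} when a larger $q$ is allowed. For Markov semi-groups,
the work of Gross \cite{Gross} ties such estimates to logarithmic Sobolev
inequalities.

\paragraph{Entropy contraction.}
The relative entropy of a law $\mu$ with density $f$ with respect to $\pi$ is
\[
\KL{\mu}{\pi}:=\int\log f\,\dd\mu ,
\]
and $\KL{\mu}{\pi}:=+\infty$ if there is no density. Because
$u\log u\ge-1/e$, the negative part of $\log f$ is $\mu$-integrable. The entropy
is therefore well defined, and it is finite exactly when $\log f\in L^1(\mu)$.
\emph{Entropy contraction}, also known as the strong data processing inequality,
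asks that $\mu\mapsto\mu T$ shrink this quantity by a fixed factor.

\section{Result and discussion}

The purpose of this note is to simplify the proof of the following theorem.

\begin{theorem}[Salez \cite{Salez}]\label{th:main}
Let $T$ be a measure-preserving transition kernel on a probability space
$(\dX,\cA,\pi)$. If \eqref{HC} holds for some $1\le p\le q<\infty$, then
\begin{equation}\label{EC}
\forall\mu\in\cP(\dX),\qquad \KL{\mu T}{\pi}\le\frac pq\,\KL{\mu}{\pi}.
\end{equation}
\end{theorem}

Our proof compares the densities $f$ of $\mu$ and $g$ of $\mu T$ along a step
$(X,Y)$ from $\mu$. Both sides of the implication are statements about the ratio
$Z=g(Y)^{1/p}/f(X)^{1/q}$: the hypothesis gives $\EE[Z]\le1$, and the conclusion
reads $\EE[\log Z]\le0$. To explain what is saved and what is borrowed, we now
go over the earlier arguments.

On finite spaces, the statement goes back to Ahlswede and G\'acs
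\cite[Theorem~5]{AG}, who identified the best factor in \eqref{EC} as the
infimum of the admissible ratios $p/q$; see also \cite{AGKN}. Still in finite
dimension, one can pass to the adjoint $T^\star$, interpolate between the dual
of \eqref{HC} and the $L^1$ contraction, and differentiate at the exponent $1$.
This is the proof given by Gao and Wang \cite[Proposition~2.2]{GW}, following
Hirche, Rouz\'e and Stilck Fran\c{c}a \cite{HRF}. It needs the Riesz--Thorin
theorem and a limit but, unlike ours, also covers quantum channels.

Salez's proof is elementary and works on any space. It identifies $g$ with
$T^\star f$, tests \eqref{HC} on $g^{1/p}$, and introduces the potential
\[
\varphi=\frac qp\,T\log T^\star f .
\]
Jensen's inequality under each of the laws $T(x,\cdot)$ gives
$\int e^\varphi\,\dd\pi\le1$. The variational inequality for entropy then bounds
$\int f\varphi\,\dd\pi$, and the duality between $T$ and $T^\star$ converts this
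integral into an entropy. Here both the kernel and the duality relation are
applied to $\log T^\star f$, which is signed, may be unbounded, and may take the
value $-\infty$. The same potential appears in the work of Liu, Courtade, Cuff
and Verd\'u \cite[Theorem~1]{LCCV}.

The route closest to ours goes through the duality between Brascamp--Lieb
inequalities and entropy inequalities, due to Carlen and Cordero-Erausquin
\cite[Theorem~2.1]{CC}. For hyper-contractivity (see Nair \cite{Nair} and
\cite[Section~III-C]{LCCV}), it turns the bilinear form of \eqref{HC} into
\[
\Big(1-\frac1q\Big)\KL{\gamma_1}{\pi}+\frac1p\,\KL{\gamma_2}{\pi}
\le\KL{\gamma}{\pi\otimes T}
\]
for every joint law $\gamma$ with marginals $\gamma_1,\gamma_2$. One recovers
\eqref{EC} by choosing $\gamma=\mu\otimes T$, computing the right-hand side with
the chain rule, and cancelling. The underlying idea, namely to test a functional
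inequality on powers of the marginal densities and then use the concavity of the
logarithm, comes from Carlen, Lieb and Loss \cite{CLL}, and we borrow it. Our
contribution is a shortcut. If $\gamma=\mu\otimes T$ is chosen from the start,
the cancellation already occurs between densities, as $f^{1-1/q}/f=f^{-1/q}$,
and only the ratio $Z$ is left. No entropy on the product space, auxiliary
measure or chain rule is then needed.

Like Salez's, the resulting proof uses the hypothesis once and convexity twice.
What disappears is the adjoint, the potential $\varphi$, both duality
computations, and the integrability questions attached to them. The only
iterated integral has a non-negative integrand, and the logarithm enters in the
last line, through an inequality between real numbers. None of the results cited
above is used.

\begin{remark}[A tail bound]
The estimate $\EE[Z]\le1$, which is \eqref{mean} below, does not require finite
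entropy. Under the assumptions of Theorem~\ref{th:main}, Markov's inequality
therefore gives, for every $\mu\ll\pi$ and $t\ge0$,
\[
\PP\Big(\log g(Y)\ge\frac pq\log f(X)+t\Big)\le e^{-t/p}.
\]
Thus the factor $p/q$ governs the log-density along the step, and not only its
mean.
\end{remark}

\begin{remark}[Integer exponents]
When $q$ is an integer, as in an $L^2\to L^4$ estimate, even H\"older's
inequality can be dropped. Given $X\sim\mu$, draw $Y_1,\dots,Y_q$ independently
from $T(X,\cdot)$, and replace $Z$ by
$W:=g(Y_1)^{1/p}\cdots g(Y_q)^{1/p}/f(X)$. For $\mu$ of finite entropy,
\[
\frac qp\,\KL{\mu T}{\pi}-\KL{\mu}{\pi}
=\EE[\log W]\le\EE[W]-1
=\int_{\{f>0\}}\big(T(g^{1/p})\big)^q\,\dd\pi-1\le0 .
\]
\end{remark}

\section{Proof of the theorem}

Only laws $\mu$ with $\KL{\mu}{\pi}<\infty$ need to be considered. Such a law
has a density $f$ with respect to $\pi$. The law $\mu T$ has a density $g$ as
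well: if $\pi(A)=0$, then $\pi T=\pi$ forces $T(\cdot,A)$ to vanish
$\pi$-almost everywhere, whence $(\mu T)(A)=0$.

Let $(X,Y)$ be a step from $\mu$. Since $X\sim\mu$ and $Y\sim\mu T$, the
variables $f(X)$ and $g(Y)$ lie in $(0,\infty)$ almost surely, and so does
$Z:=g(Y)^{1/p}/f(X)^{1/q}$. H\"older's inequality (with $\int f\,\dd\pi=1$),
followed by \eqref{HC}, yields
\begin{equation}\label{mean}
\EE[Z]=\int_{\{f>0\}}f^{1-1/q}\;T(g^{1/p})\,\dd\pi
\;\le\;\|T(g^{1/p})\|_q\;\le\;\|g^{1/p}\|_p=1 .
\end{equation}
The inequality $\log Z\le Z-1$ reads
\begin{equation}\label{log}
\frac1p\log g(Y)\;\le\;\frac1q\log f(X)+Z-1 .
\end{equation}
Every term on the right is integrable. Taking expectations in \eqref{log} and
using \eqref{mean} gives $\frac1p\KL{\mu T}{\pi}\le\frac1q\KL{\mu}{\pi}$, which
is \eqref{EC}.\qed

\end{document}
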